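# Fuzzy Systems under Expert Bounds. The Exact Limit of the Uniform Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study B-spline fuzzy systems with $d$ inputs, fitted to i.i.d. data by least squares or quantile regression under an expert's bound on the derivatives of order $k$. The target is $C^k$ and satisfies the bounds strictly. Under regularity conditions on design and noise, the normalized sup-norm error of the fit, and of each derivative of order below $k$, converges in probability to a constant given by an optimal recovery problem. This constant does not depend on the number of rules, provided that the number is large enough and, when $2k\le d$, not too large. For slope bounds it has a closed form away from the boundary. In a region where the expert is right, the limit is unaffected by sufficiently small, but fixed, mistakes made elsewhere.

**Keywords:** fuzzy systems, expert knowledge, constrained least squares, quantile regression, sup norm, exact constants, optimal recovery.

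## 1 Introduction and purpose

Fuzzy systems (FSs) are commonly built from two sources, a data set and an expert. Landajo (2007) gave this practice a statistical form. The expert supplies bounds for the unknown mapping and its derivatives, and the rule base is fitted subject to them. The fit is then consistent in sup norm, derivatives included, however fast the number of rules grows. Landajo also remarked that loose bounds suffice, although they may have to be paid for with more data.

This leaves a quantitative question. When rules are abundant, nothing smooths the fit except the expert's bound. *Exactly how much accuracy does a given bound deliver?*

The answer is simplest for one input, triangular membership functions and the bound $|\theta'|\le B$. Suppose that the target is $C^1$ and obeys the bounds strictly, and that the number of rules grows faster than $(n/\log n)^{1/3}$. Let the design density $p$ and the noise variance $\sigma^2$ be continuous and positive, and let the noise have more than three moments. Then the least squares fit satisfies

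$$
\frac{n}{\log n}\,\sup_x|\hat\theta(x)-\theta^*(x)|^3\ \xrightarrow{P}\ \max_x\ \frac{\sigma^2(x)}{p(x)}\left(B-\frac{\theta^{*\prime}(x)^2}{B}\right). \tag{1}
$$

Thus the sample size needed for a given accuracy grows about linearly in a loose bound. For a given noise level and design density, the fit is worst where the target is flattest.

Theorem 1 gives the corresponding limit for any number of inputs, any order of the bound, every lower derivative, and both least squares and quantile learning. With $2k\le d$ it also requires an upper limit on the number of rules. Theorem 2 allows the expert to be slightly wrong outside the region of interest.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 contains the theorems and Section 5 applies them. Proofs are in the Appendix.

## 2 Uniform error of constrained estimators. A short review

Consistency under compactness constraints is established in Gallant and White (1992), Newey and Powell (2003) and Landajo (2004, 2007). The optimal sup-norm rates are due to Stone (1982).

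Exact constants are known for estimators designed to attain them. Korostelev (1993) found the minimax constant for Hölder smoothness at most one. Donoho (1994) treated higher smoothness and derivatives by means of optimal recovery, and Gaïffas (2007) treated random designs. These procedures use specially chosen kernels and bandwidths.

For estimators defined by a smoothness constraint, the results we know of concern rates. Lebair and Shen (2015) proved uniform convergence of splines with a nonnegative derivative. Schmidt-Hieber and Zamolodtchikov (2024) showed, by perturbing the fit locally, that univariate Lipschitz least squares attains the optimal local rate in a weighted sup norm. A recent preprint (arXiv:2612.09358) also obtains sup-norm rates for least squares by local perturbations. We claim no novelty for the rate itself. Our contribution is the exact limit, and its insensitivity to the rule count and to distant mistakes. The nearest exact result known to us, by Durot *et al.* (2012), concerns monotone estimators in one variable.

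Several ideas in the proofs come from elsewhere. Multiplying a spline by a slowly varying weight and projecting it back is a device of finite element theory (Nitsche and Schatz, 1974). The choice of a point at which to magnify the error follows Poláčik *et al.* (2007). The appearance of an $L^2$ ball of limiting profiles parallels the functional laws of Deheuvels and Mason (1992).

## 3 The elements of the problem. Connections with optimal recovery

**The data.** We observe

$$
Y_t=\theta^*(X_t)+\sigma(X_t)\varepsilon_t,\qquad X_t\in\mathbb X=[0,1]^d,\quad t=1,\dots,n .
$$

**Expert knowledge.** Fix an integer $k\ge1$. Let $D^k\theta$ be the array of partial derivatives of order $k$, and let $|\cdot|_*$ be any norm on such arrays. The expert supplies $B_1$ and $B$, which define

$$
\Theta=\Big\{\theta\in W^{k,\infty}(\mathbb X):\ \max_{|\alpha|<k}\|D^\alpha\theta\|_\infty\le B_1,\quad |D^k\theta|_*\le B\ \text{a.e.}\Big\}.
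$$

For $d=1$ this is the set (9) of Landajo (2007), with $k=r+1$.

**The fuzzy system.** The membership functions are tensor products of B-splines of a fixed degree $\rho\ge k$, with $K$ equal cells on each axis. There are $m=(K+\rho)^d$ rules, and the resulting systems form a linear space $S_K$. We also admit $K=\infty$, with $S_\infty=W^{k,\infty}(\mathbb X)$. This gives the constrained estimator with no sieve at all.

**The learning paradigm.** The loss is either $\ell(u)=u^2/2$ or $\ell(u)=u\,(q-1\{u<0\})$ with $0<q<1$. We write $\hat\theta_K$ for any minimizer of $\sum_t\ell(Y_t-\theta(X_t))$ over $\Theta\cap S_K$.

### 3.1 A local recovery problem

Let $F$ be a closed face of $\mathbb X$, counting $\mathbb X$ itself as a face. Let $C_F$ be the tangent cone of $\mathbb X$ at the relative interior points of $F$. Thus $C_{\mathbb X}=\mathbb R^d$, and the cone of a facet is a half-space. For $|\alpha|<k$ and $|a|_*<B$, define

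$$
\omega_{\alpha,F}(a)=\sup\Big\{\|D^\alpha u\|_{L^\infty(C_F)}:\ \|u\|_{L^2(C_F)}\le1,\quad |D^ku+a|_*\le B\ \text{a.e.}\Big\}. \tag{2}
$$

This number is positive and finite. It is the largest error of unit energy that the expert's bound tolerates around a target whose $k$-th derivative is $a$. For $a=0$ and $C_F=\mathbb R$, (2) is the problem used by Donoho (1994).

Put $\gamma=(k-|\alpha|)/(2k+d)$. The dilation $u\mapsto c^ku(\cdot/c)$ preserves the derivative constraint. Hence replacing $\|u\|_{L^2}\le1$ by $\|u\|_{L^2}\le b$ multiplies (2) by $b^{2\gamma}$.

## 4 Exact uniform error of expert-bounded fuzzy systems

Let $h=1/\lceil(n/\log n)^{1/(2k+d)}\rceil$. We impose the following conditions.

**Assumption 1.** The pairs $(X_t,\varepsilon_t)$ are i.i.d., with $X_t$ independent of $\varepsilon_t$. The density $p$ of $X_t$ and the function $\sigma$ are continuous and positive on $\mathbb X$.

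**Assumption 2.** (**i**) For least squares, $E\varepsilon_t=0$, $E\varepsilon_t^2=1$, and $E|\varepsilon_t|^\nu<\infty$ for some $\nu>2+d/k$. (**ii**) For quantile learning, $P(\varepsilon_t\le0)=q$, and near zero $\varepsilon_t$ has a density $f$ which is continuous and positive at zero.

**Assumption 3.** The reference mapping $\theta^\circ\in C^k(\mathbb X)$ satisfies all the inequalities defining $\Theta$ strictly on $\mathbb X$.

**Assumption 4.** The admissible values of $K$ are those with $K_n\le K\le K_n'\le\infty$, where $K_nh\to\infty$. If $2k\le d$, then also $(K_n'h)^{d/2-k}\log(K_n'h)=o(\sqrt{\log n})$. □

The local noise level is

$$
v(x)=\frac{\sigma^2(x)}{p(x)}\quad\text{(least squares)},\qquad v(x)=\frac{q(1-q)\,\sigma^2(x)}{f(0)^2\,p(x)}\quad\text{(quantiles)}.
$$

Throughout, $A\subset\mathbb X$ is a closed box with nonempty interior, possibly $\mathbb X$ itself. Define

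$$
\Lambda_\alpha(A)=\max_{F:\,F\cap A\neq\emptyset}\ \sup_{x\in F\cap A}\left(\frac{2\,(\dim F)\,v(x)}{2k+d}\right)^{\gamma}\omega_{\alpha,F}\big(D^k\theta^\circ(x)\big). \tag{3}
$$

### 4.1 Learning when the expert is right

**Theorem 1.** Under Assumptions 1 to 4, let $\theta^*=\theta^\circ$. Then, for every $|\alpha|<k$,

$$
\Big(\frac n{\log n}\Big)^{\gamma}\,\sup_{x\in A}\big|D^\alpha\hat\theta_K(x)-D^\alpha\theta^*(x)\big|\ \xrightarrow{P}\ \Lambda_\alpha(A), \tag{4}
$$

uniformly over the admissible $K$ and over all minimizers. □

**Comments**

Because of the uniformity, $K$ may be chosen from the data in any way within the admissible range. When $2k>d$, which covers all single-input systems, the only requirement is $m\gg(n/\log n)^{d/(2k+d)}$. Beyond that point the number of rules, the degree of the membership functions and the bound $B_1$ have no first-order effect. Probabilities are understood as inner probabilities where measurability is in doubt.

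Vertices contribute nothing to (3). Hence single-input systems have no boundary effect, even for derivatives.

With more inputs the boundary can dominate. Take $D^k\theta^\circ=0$ and $v$ constant. Given a function in (2) and a point, one of two opposite half-spaces through that point carries at most half of its energy. So some facet contributes at least $(2(d-1)/d)^\gamma$ times the interior value, and this factor exceeds one for $d\ge3$.

### 4.2 Learning when the expert is wrong elsewhere

If $\theta^*\notin\Theta$, the fit is not uniformly consistent. Since the constraint ties neighbouring rules together, the damage might be expected to spread over the whole domain. The next result shows that small mistakes stay local.

**Theorem 2.** Under Assumptions 1 to 4, let $G$ be a relatively open subset of $\mathbb X$ containing $A$. There is $\epsilon>0$ such that the conclusion of Theorem 1 holds for every measurable $\theta^*$ satisfying

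$$
\theta^*=\theta^\circ\ \text{on }G,\qquad \sup_{\mathbb X}|\theta^*-\theta^\circ|\le\epsilon .\qquad\square
$$

**Remark.** The number $\epsilon$ does not shrink with $n$, and $\theta^*$ may be discontinuous outside $G$. The fit may then have an error of constant order there, while on $A$ even the limiting constant is unchanged.

## 5 Some applications

### 5.1 Example 1. A bound on the slope

**Corollary 1.** Let $k=1$ and let $|\cdot|_*$ be the Euclidean norm. Suppose that $d=1$ or that $A$ lies in the interior of $\mathbb X$. With $V_d$ the volume of the unit ball,

$$
\Lambda_0(A)^{d+2}=\frac{d(d+1)}{V_d\,B}\ \max_{x\in A}\ v(x)\big(B^2-|\nabla\theta^\circ(x)|^2\big)^{(d+1)/2}.\qquad\square
$$

The case $d=1$ gives (1). As an illustration, take the simulation model of Landajo (2007),

$$
Y=4+3\sin(\pi X)+(1+2X^4)\varepsilon ,
$$

with uniform design and standard normal noise. For median regression with $B>3\pi$ and $B_1>7$,

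$$
\Lambda_0(\mathbb X)^3=\frac{\pi}{2B}\max_x\,(1+2x^4)^2\big(B^2-9\pi^2\cos^2\pi x\big).
$$

This is about $24$ for $B=10$, with the maximum near $x=0.69$. It is about $220$ for $B=20$, with the maximum at $x=1$. Asymptotically, the more cautious expert needs about nine times the value of $n/\log n$ to reach the same accuracy.

### 5.2 Example 2. The price of a loose bound

Let $\Lambda^0_\alpha(A)$ be the value of (3) with $D^k\theta^\circ(x)$ replaced by zero. For one input, uniform design and least squares with homoscedastic Gaussian noise, $\Lambda_0^0(\mathbb X)$ is the Korostelev–Donoho minimax constant.

**Corollary 2.** $\Lambda^0_\alpha(A)$ is proportional to $B^{1-2\gamma}$. With $L=\max_A|D^k\theta^\circ|_*$,

$$
(1-L/B)^{1-2\gamma}\le\Lambda_\alpha(A)/\Lambda^0_\alpha(A)\le(1+L/B)^{1-2\gamma}.\qquad\square
$$

For loose bounds, therefore, the value of $n/\log n$ needed for a given accuracy scales as $B^{(2|\alpha|+d)/(k-|\alpha|)}$. Under a bound on the second derivative of a single-input system, this is $B^{1/2}$ for the function and $B^3$ for its slope.

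The upper estimate can be improved when the parity is favourable.

**Corollary 3.** (**i**) Suppose that $d=1$ or that $A$ lies in the interior of $\mathbb X$. If $k-|\alpha|$ is odd, then $\Lambda_\alpha(A)\le\Lambda^0_\alpha(A)$ for every $\theta^\circ$ satisfying Assumption 3.

(**ii**) Let $d=1$, $k=2$, and let $|\cdot|_*$ be the absolute value. There is $a_0>0$ such that $\Lambda_0(A)>\Lambda_0^0(A)$ whenever $0<|\theta^{\circ\prime\prime}(x)|<a_0B$ at a point $x$ maximizing $v$ on $A$. □

So a single-input fit under a slope bound never exceeds the Korostelev–Donoho constant at such targets, whereas a fit under a curvature bound can. These statements concern fixed targets and do not assert minimaxity.

## 6 Concluding remarks and open questions

Under Assumptions 1 to 4, the uniform error of an expert-bounded FS is asymptotically deterministic. It depends on the expert only through the room left between the bound $B$ and the $k$-th derivative of the target.

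We have not treated targets that touch the bound, nor decided how far the upper limit on $K$ can be relaxed when $2k\le d$. The number $\epsilon$ in Theorem 2 is not explicit. Convergence in (4) is driven by $\log n$ and may be slow, so second-order terms would be of practical interest.

## Appendix. Mathematical proofs

The idea is to magnify the error around a point and compare the fit with a competitor that moves it locally towards a chosen profile. Strictness in Assumption 3 keeps the competitor feasible. The comparison shows that limiting profiles have bounded energy, and that the extreme ones do occur.

**Notation.** Constants $C$ do not depend on $n$, $K$, $\theta^*$ or the sample. We write $\|g\|_{k,J}$ for the norm of $W^{k,\infty}(J)$, and $U_t=\sigma(X_t)\varepsilon_t$. Define:

- for least squares, $\psi(u)=u$, $s=\sigma$ and $\kappa=p$;
- for quantiles, $\psi(u)=q-1\{u<0\}$, $s=\sqrt{q(1-q)}$ and $\kappa=f(0)p/\sigma$.

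In both cases $v=s^2p/\kappa^2$ and $\psi(U_t)=s(X_t)\zeta_t$. Here the $\zeta_t$ are i.i.d. and independent of the design, with mean $0$, variance $1$ and a finite moment of some order $\nu>2+d/k$. Put

$$
b_j(x)=\Big(\frac{2j\,v(x)}{2k+d}\Big)^{1/2}.
$$

A *frame* is a pair $(x,H)$ with $H\ge h$, $1/H$ an integer and $x\in H\mathbb Z^d\cap\mathbb X$. In a frame we use the coordinate $y=(\cdot-x)/H$, and write $y_t=(X_t-x)/H$. The domain becomes $\Omega_n=(\mathbb X-x)/H$, a union of unit lattice cubes which we call *blocks*. The splines have mesh $\tau=1/(KH)\le1/(K_nh)\to0$. The noise functional is

$$
\xi(g)=\frac1{nH^{d+k}\kappa(x)}\sum_{t}\psi(U_t)\,g(y_t).
$$

We use two standard analytic facts. First, on a block $I$,

$$
\|g\|_{k,I}\le C\big(\|g\|_{L^2(I)}+\|D^kg\|_{L^\infty(I)}\big). \tag{5}
$$

Second, for finite $K$ there is a linear projector $\Pi$ onto $S_K$ such that $|\Pi g|\le C\sup_{\tilde\Delta}|g|$ on each spline cell $\Delta$. Here $\tilde\Delta$ is a box of boundedly many cells around $\Delta$ (Schumaker, 2007, Chapter 12). Subtracting a Taylor polynomial and applying Markov's inequality gives

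$$
\|D^\alpha(\Pi g-g)\|_{L^\infty(\Delta)}\le C\tau^{k-|\alpha|}\|D^kg\|_{L^\infty(\tilde\Delta)},\qquad|\alpha|\le k. \tag{6}
$$

Since $\rho\ge k$, for $g\in C^k$ the last factor may be replaced by the oscillation of $D^kg$ on $\tilde\Delta$. For $K=\infty$, $\Pi$ is the identity and $\tau=0$.

Finally, let

$$
Q_n(\theta)=n^{-1}\sum_t\big[\ell(U_t+\theta^\circ(X_t)-\theta(X_t))-\ell(U_t)\big],\qquad Q=EQ_n .
$$

**Lemma A.1.** There are events $E_n$ determined by $(X_t,U_t)_{t\le n}$, with probability tending to one, and sequences $\eta_n\to0$ and $R_n\to\infty$, such that the following hold on $E_n$.

(**a**) $\sup_\Theta|Q_n-Q|\le\eta_n$ and $n^{-1}\sum_t|\psi(U_t)|\le C$. For every box $\mathcal R\subset\mathbb R^{d+1}$, the empirical and true laws of $(X_t,U_t)$ satisfy

$$
|P_n(\mathcal R)-P(\mathcal R)|\le C\sqrt{P(\mathcal R)\log n/n}+C\log n/n .
$$

(**b**) For every frame, block $I$, admissible $K$ and $g\in S_K$,

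$$
|\xi(g1_I)|\le C\,(h/H)\,\|g\|_{k,I}.
$$

(**c**) For every frame $(x,h)$, integer $1\le R\le R_n$, admissible $K$ and $g\in S_K$,

$$
|\xi(g1_J)|\le b_j(x)\|g\|_{L^2(J)}+\eta_n\|g\|_{k,J}.
$$

Here $J=\Omega_n\cap[-R,R]^d$, and $j$ is the number of coordinates of $x$ lying in $(Rh,1-Rh)$.

For a fixed $z\in C_c^\infty(\mathbb R^d)$, (c) also holds for $g\in S_K+\mathbb Rz$, with probability tending to one and possibly other sequences $\eta_n$, $R_n$.

**Proof.** The first claim of (a) follows from compactness of $\Theta$, the law of large numbers and the Lipschitz property of $Q_n$, as in Landajo (2007). The last is the relative deviation inequality for VC classes (Boucheron *et al.*, 2005, Theorem 5.1).

*Truncation.* Let $T=n^{1/\nu}$, so that $Th^k\to0$. With probability tending to one, all $|\zeta_t|\le T$. Replace $\zeta_t$ by the centred version $\bar\zeta_t$ of $\zeta_t1\{|\zeta_t|\le T\}$. The centring constant is $O(T^{1-\nu})=o(h^k)$. By (a), the replacement changes $\xi(g1_I)$ by $o(h/H)\|g\|_\infty$, uniformly over frames and blocks.

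*The expected supremum.* Let $J$ be a box made of a bounded number of blocks. Let $\mathcal G$ be a symmetric subset of $\bigcup_K(S_K+\mathbb Rz)$ with $\|g\|_{k,J}\le1$. Put

$$
Z=\sup_{g\in\mathcal G}\sum_ts(X_t)\bar\zeta_t\,(g1_J)(y_t).
$$

Symmetrization and Dudley's inequality give

$$
EZ\le C\sqrt{nH^d}\,\Big(1+\int_0^1\sqrt{\log N(\eta)}\,d\eta\Big),
$$

where $N$ is the sup-norm covering number of $\mathcal G$ on $J$. Moreover $\log N(\eta)\le C\eta^{-d/k}$ (van der Vaart and Wellner, 1996, Lemma 2.3.1, Corollary 2.2.8 and Theorem 2.7.1). If $2k>d$, the integral is bounded.

If $2k\le d$, put $M=K_n'H$. Then $\mathcal G$ lies in at most $n$ linear spaces of dimension at most $CM^d$, so that $\log N(\eta)\le\log n+CM^d\log(3/\eta)$. Using this bound for $\eta<M^{-k}$ and the previous one otherwise, the integral is at most

$$
C\big(M^{d/2-k}\log M+M^{-k}\sqrt{\log n}\big).
$$

Now use $nh^{2k+d}\sim\log n$ and Assumption 4. In both cases $EZ/(nH^{d+k})=o(h/H)$, uniformly over frames.

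*Concentration.* The summands of $Z$ are centred and bounded by $CT$. Their total variance is at most

$$
V=nH^d\,\sup_{x+HJ}(s^2p)\,\sup_{\mathcal G}\|g\|^2_{L^2(J)} .
$$

By Bousquet (2002), $Z\le EZ+\sqrt{2\mu(V+2CT\,EZ)}+CT\mu/3$ with probability at least $1-e^{-\mu}$. For $\mu\le2\log n$ this yields

$$
\frac{Z}{nH^{d+k}\kappa(x)}\le\frac{\sqrt{2\mu V}}{nH^{d+k}\kappa(x)}+o(h/H). \tag{7}
$$

For (b), take $\mu=2\log n$. The first term of (7) is then at most $C(h/H)^{k+d/2}$. There are at most $h^{-d-1}\le n$ cubes of all the scales $H$, so a union bound applies.

For (c), fix $R$ and $\eta\in(0,1)$, and take $\mu=(j+\eta)\log(1/h)$. Apply (7) to the finitely many classes defined by $\|g\|_{L^2(J)}\le i\eta$, $i=1,2,\dots$. The first term of (7) is $(1+o(1))\,i\eta\,b_{j+\eta}(x)$, uniformly in $x$. Only $C_Rh^{-j}$ lattice points have a given value of $j$, so the total failure probability is $O(h^\eta)$. Outside the failure event,

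$$
|\xi(g1_J)|\le b_j(x)\|g\|_{L^2(J)}+\big(C_R\sqrt\eta+o(1)\big)\|g\|_{k,J}.
$$

Letting $\eta\to0$ and $R\to\infty$ slowly enough proves (c). □

**Lemma A.2.** Let $F$ be a face of dimension $j\ge1$, let $x_0\in F\cap A$, and let $z\in C_c^\infty(\mathbb R^d)$ be nonzero on $C_F$. With probability tending to one there is a frame $(x_n,h)$ such that:

- $x_n\in F\cap A$ and $|x_n-x_0|\le1/\log n$;
- $x_n$ is at distance at least $c/\log n$ from the relative boundary of $F\cap A$;
- $\xi(z)\ge b_j(x_0)\|z\|_{L^2(C_F)}-o(1)$.

**Proof.** There are at least $c'(h\log n)^{-j}$ lattice points with the first two properties for which the rescaled copies of $z$ have disjoint supports. Given the design, the corresponding truncated sums are independent, with summands bounded by $CT$. By the box inequality in (a), applied to the design alone, their conditional variances are uniformly

$$
\varsigma^2=(1+o(1))\,nh^d\,(s^2p)(x_0)\,\|z\|^2_{L^2(C_F)} .
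$$

We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). For each $\eta'>0$, such a sum exceeds $w\varsigma$ with probability at least $e^{-(1+\eta')w^2/2}$, provided that $w$ is large and $wT/\varsigma$ is small.

Take $w^2=2(j-\eta)\log(1/h)$, for which $wT/\varsigma=O(Th^k)\to0$. With $\eta'$ small, each exceedance has probability at least $h^{j-\eta/2}$. Hence at least one occurs with probability tending to one. Divide by $nh^{d+k}\kappa(x_n)$ and let $\eta\to0$ slowly. □

The next lemma is deterministic.

**Lemma A.3.** Along a sequence $n\to\infty$, consider:

- samples in $E_n$;
- targets $\theta^*$ with $\theta^*=\theta^\circ$ on $G$ and $|\theta^*-\theta^\circ|\le1$;
- minimizers $\hat\theta$ with admissible $K$;
- frames $(x_n,H)$ with $H\to0$ and $x_n\to x_0\in G$.

Put $a=D^k\theta^\circ(x_0)$, $r=H^{-1/2}$ and $u_n(y)=H^{-k}(\hat\theta-\theta^\circ)(x_n+Hy)$. Suppose that, for constants $\eta_0>0$ and $N$,

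$$
\max_{|\alpha|<k}\|D^\alpha\hat\theta\|_\infty\le B_1-\eta_0,\qquad |u_n(y)|\le N\ \text{ for }|y|\le r. \tag{8}
$$

Then, along a subsequence, $\Omega_n$ converges to a translate $\Omega$ of $C_F$, where $F$ is a face containing $x_0$. Also $u_n\to u$ in $C^{k-1}$ on bounded sets, where $u\in W^{k,\infty}(\Omega)$ and $|D^ku+a|_*\le B$. With $b=b_{\dim F}(x_0)$, the following hold.

(**i**) If $H/h\to\infty$, then $u=0$.

(**ii**) If $H=h$, then $\|u\|_{L^2(\Omega)}\le b$.

(**iii**) Let $H=h$, and let $z\in C_c^\infty(\mathbb R^d)$ satisfy $\sup_\Omega|D^kz+a|_*<B$ and $\|z\|_{L^2(\Omega)}=b>0$. If (c) holds on $S_K+\mathbb Rz$ and $\xi(z)\ge b^2-o(1)$, then $u=z$ on $\Omega$.

**Proof.** Along a subsequence, each endpoint of each side of $\Omega_n$ is either a constant integer or tends to infinity. This defines $\Omega$ and $F$. Since $|D^ku_n|_*\le2B$, (5) and (8) bound $\|u_n\|_{k,I}$ uniformly over the blocks in $\{|y|\le r\}$. The Arzelà–Ascoli theorem gives $u$. The constraint passes to the weak-* limit because it is convex.

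Below, $z$ is the function in (iii), or $z=0$ for (i) and (ii).

*Step 1. The weight.* Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(w)=w$ on $[0,\frac14]$ and $\vartheta$ constant on $[\frac12,\infty)$. For $0<\lambda\le1$, put

$$
\chi(y)=\exp\Big\{-\lambda r\,\vartheta\Big(\sqrt{1+|y|^2}\big/r\Big)\Big\}.
$$

This weight has the following properties:

- $0<\chi\le1$, and $|D^\beta\chi|\le C\lambda\chi$ for $1\le|\beta|\le k$;
- $\chi\le e^{-\lambda|y|/4}$ for $|y|\le r$;
- $\chi$ is a constant not exceeding $e^{-\lambda r/4}$ for $|y|\ge r/2$;
- on any bounded set, $\chi$ eventually equals $\chi_\lambda(y)=e^{-\lambda\sqrt{1+|y|^2}}$.

*Step 2. A feasible competitor.* Define two elements of $S_K$,

$$
w_n(y)=H^{-k}(\hat\theta-\Pi\theta^\circ)(x_n+Hy)-\Pi z(y),\qquad g_n=\Pi(\chi w_n).
$$

By (6), $w_n-(u_n-z)\to0$ uniformly. Also $\|w_n\|_{k,I}\le C$ on the blocks in $\{|y|\le r\}$, with $C$ independent of $\lambda$.

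Since $\Pi w_n=w_n$, for each fixed $y$ we have

$$
g_n-\chi(y)w_n=\Pi\big[(\chi-\chi(y))w_n\big].
$$

Let $|y|\le3r/4$. Within unit distance of $y$, Leibniz's rule bounds the $k$-th derivatives of the bracket by $C\lambda\chi(y)$. Hence (6) gives

$$
|D^kg_n(y)-\chi(y)D^kw_n(y)|_*\le C\lambda\chi(y). \tag{9}
$$

For $|y|\ge2r/3$ the weight is locally constant, so $g_n=\chi w_n$ there. Thus (9) holds almost everywhere on $\Omega_n$.

Let $\theta'=\hat\theta-H^kg_n((\cdot-x_n)/H)$. By (9),

$$
D^k\theta'=(1-\chi)\,D^k\hat\theta+\chi\,\big(D^k\Pi\theta^\circ+D^k\Pi z\big)+O(\lambda\chi).
$$

By the $C^k$ form of (6), the term in parentheses equals $a+D^kz+o(1)$ on a bounded set containing the support of $\Pi z$. Elsewhere it equals $D^k\theta^\circ+o(1)$. Its norm is therefore eventually at most $B-\eta$, for some $\eta>0$ independent of $\lambda$. For every sufficiently small $\lambda$, it follows that

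$$
|D^k\theta'|_*\le(1-\chi)B+\chi(B-\eta+C\lambda)\le B .
$$

Fix such a $\lambda$. The derivatives of $\theta'-\hat\theta$ of order below $k$ are $O(H)$ for $|y|\le3r/4$, and $O(e^{-\lambda r/4})$ elsewhere. By (8), $\theta'\in\Theta\cap S_K$ for large $n$.

Let $\mathcal N$ be the union of the blocks contained in $\{|y|\le3r/4\}$. From (6) we also obtain

$$
\|g_n\|_{k,I}\le Ce^{-\lambda\,\mathrm{dist}(0,I)/4}\quad\text{for blocks }I\subset\mathcal N,\qquad |g_n|\le CH^{-k}e^{-\lambda r/4}\quad\text{outside }\mathcal N. \tag{10}
$$

Moreover $g_n\to g:=\chi_\lambda(u-z)$ uniformly on bounded sets.

*Step 3. The optimality condition.* The segment from $\hat\theta$ to $\theta'$ is feasible, so the one-sided derivative of the criterion along it is nonnegative. That is,

$$
\sum_t\psi_t\,g_n(y_t)\ge0
$$

for some subgradients $\psi_t\in\partial\ell(Y_t-\hat\theta(X_t))$.

By (a), $n^{-1}\sum_t|\psi_t|\le C$. So, after division by $nH^{d+k}$, the terms with $y_t\notin\mathcal N$ contribute $O(H^{-d-2k}e^{-\lambda r/4})=o(1)$. Consequently

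$$
\frac1{nH^{d+k}\kappa(x_n)}\sum_{y_t\in\mathcal N}\big(\psi(U_t)-\psi_t\big)g_n(y_t)\le\xi(g_n1_{\mathcal N})+o(1). \tag{11}
$$

For large $n$, $y_t\in\mathcal N$ implies $X_t\in G$, so that $Y_t-\hat\theta(X_t)=U_t-H^ku_n(y_t)$.

For least squares, $\psi(U_t)-\psi_t=H^ku_n(y_t)$. For quantiles, this difference equals the sign of $u_n(y_t)$ when $U_t$ lies strictly between $0$ and $H^ku_n(y_t)$. It vanishes outside the closed interval with those endpoints, and it never exceeds one in absolute value.

Now $nH^{d+k}/\log n\to\infty$. By (a), each block $I\subset\mathcal N$ therefore contributes at most $C\sup_I|g_n|$ to the left side of (11).

To find the limit for a fixed block, split it into subcubes of side $\delta$. On each of them $u_n$ and $g_n$ vary by $O(\delta)$. In the least squares case, a subcube contains $(1+o(1))\,nH^d\delta^dp(x_0)$ observations, by (a). In the quantile case, the number of those with $U_t\in H^k[c_1,c_2]$ is

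$$
nH^{d+k}\big\{\delta^d(c_2-c_1)\kappa(x_0)+o(1)\big\}.
$$

In both cases, letting $\delta\to0$ shows that the contribution of the block tends to $\int_Iug$. By (10) and dominated convergence, (11) becomes

$$
\int_\Omega ug\le\liminf\xi(g_n1_{\mathcal N}). \tag{12}
$$

*Step 4. Conclusions.* By (b) and (10), $|\xi(g_n1_{\mathcal N})|\le C_\lambda h/H$. In case (i), (12) gives $\int\chi_\lambda u^2\le0$, so $u=0$.

Let $H=h$ and $\delta>0$. Apply (c) to $z+\delta g_n$ on $J=\Omega_n\cap[-R,R]^d$, and apply (b) to $g_n$ on the other blocks of $\mathcal N$. For large fixed $R$, the number $j$ in (c) eventually equals $\dim F$. Letting $n\to\infty$ and then $R\to\infty$ gives

$$
\limsup\big[\xi(z)+\delta\,\xi(g_n1_{\mathcal N})\big]\le b\,\|z+\delta g\|_{L^2(\Omega)}. \tag{13}
$$

In case (ii), $z=0$ and $g=\chi_\lambda u$. Since $\chi_\lambda\le1$, (12) and (13) give

$$
\|g\|_{L^2}^2\le\int ug\le b\|g\|_{L^2}.
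$$

Thus $\|\chi_\lambda u\|_{L^2}\le b$ for all small $\lambda$. Letting $\lambda\to0$ proves (ii).

In case (iii), the same two inequalities give

$$
\delta\int ug\le b\|z+\delta g\|_{L^2}-b^2 .
$$

Divide by $\delta$ and let $\delta\to0$. Since $\|z\|_{L^2}=b$, we obtain $\int ug\le\int zg$. This says that $\int\chi_\lambda(u-z)^2\le0$, so $u=z$. □

**Proof of Theorems 1 and 2.** Theorem 1 is the case $G=\mathbb X$ of Theorem 2. Let $A'\subset G$ be a compact neighbourhood of $A$ in $\mathbb X$, and put $2\eta_0=B_1-\max_{|\alpha|<k}\|D^\alpha\theta^\circ\|_\infty$.

*Step 1. The rate.* We claim that there are $\epsilon\in(0,1]$ and $C_0$ with the following property. For $n\ge C_0$, on $E_n$, for every target as in Theorem 2 and every admissible minimizer,

$$
\max_{|\alpha|<k}\|D^\alpha\hat\theta\|_\infty\le B_1-\eta_0,\qquad\sup_{A'}|\hat\theta-\theta^\circ|\le C_0h^k. \tag{14}
$$

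If not, there is a sequence with $n\to\infty$ and $\sup|\theta^*-\theta^\circ|\to0$ along which either the first inequality fails or $h^{-k}\sup_{A'}|\hat\theta-\theta^\circ|\to\infty$.

Along this sequence, (a) shows that the centred and averaged criterion converges to $Q$ uniformly on $\Theta$. By (6), $\Pi\theta^\circ$ is eventually feasible and tends to $\theta^\circ$. The set $\Theta$ is compact in $C^{k-1}$, and $Q$ is continuous with unique minimizer $\theta^\circ$. Hence $\hat\theta\to\theta^\circ$ in $C^{k-1}$. So the first inequality of (14) eventually holds, and the second alternative must occur.

Let $\varphi=|\hat\theta-\theta^\circ|^{1/k}$, and start at a maximizer of $\varphi$ on $A'$. From the current point $x$, move to any point within distance $2\sqrt{\varphi(x)}$ at which $\varphi>2\varphi(x)$, if there is one. Since $\varphi$ is bounded and doubles at each move, the process stops at some $x'$. The total displacement is at most $C\sqrt{\max\varphi}$, which tends to zero.

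Put $1/H=\lfloor1/\varphi(x')\rfloor$, and let $x_n$ be a point of $H\mathbb Z^d\cap\mathbb X$ nearest to $x'$. Then $H\to0$ and $H/h\to\infty$. Condition (8) holds with $N=2^k$, and along a subsequence $x_n$ converges to a point of $A'$. But $|u_n|\to1$ at the bounded points $(x'-x_n)/H$, which contradicts Lemma A.3(i). This proves the claim.

From now on $\epsilon$ and $\theta^*$ are fixed. By (14), condition (8) holds on $E_n$ in every frame $(x_n,h)$ with $\mathrm{dist}(x_n,A)=O(h)$.

*Step 2. The upper bound.* Take any sequence of samples in $E_n$ and of admissible minimizers. Choose $x'\in A$ maximizing $|D^\alpha(\hat\theta-\theta^\circ)|$, and let $x_n$ be a nearest point of $h\mathbb Z^d\cap\mathbb X$.

Every subsequence has a further subsequence along which $x_n\to x_0\in A$, $(x'-x_n)/h\to y_0$, and Lemma A.3(ii) applies. Along it, by the scaling property of (2),

$$
h^{|\alpha|-k}\sup_A|D^\alpha(\hat\theta-\theta^\circ)|\ \to\ |D^\alpha u(y_0)|\ \le\ b^{2\gamma}\,\omega_{\alpha,F}(a)\ \le\ \Lambda_\alpha(A).
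$$

Since $h^{|\alpha|-k}\sim(n/\log n)^\gamma$, this gives the upper bound in (4), uniformly on $E_n$.

*Step 3. The lower bound.* Fix $\eta>0$ smaller than $\Lambda_\alpha(A)$. Choose a face $F$, a point $x_0\in F\cap A$ and a function $u_0$ on $C_F$ such that, with $a=D^k\theta^\circ(x_0)$ and $b=b_{\dim F}(x_0)$,

$$
\|u_0\|_{L^2}\le b,\qquad|D^ku_0+a|_*\le B,\qquad\|D^\alpha u_0\|_\infty>\Lambda_\alpha(A)-\eta .
$$

Necessarily $\dim F\ge1$. By (5), $u_0\in W^{k,\infty}(C_F)$. We modify $u_0$ in four ways, each of which preserves the last inequality.

1. Multiply it by $1-\delta$, with $\delta$ small. Since $|a|_*<B$, the derivative constraint then holds with a positive margin.
2. Multiply it by a smooth cutoff with values in $[0,1]$, varying at a large scale $R$. By convexity, this costs only $O(1/R)$ of the margin.
3. Extend it by zero, and average its translates by vectors in the interior of $C_F$ against a narrow smooth density. This keeps the margin on $C_F$ and does not increase the norm in $L^2(C_F)$.
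4. Dilate it by a factor $c\ge1$ so that this norm equals $b$.

The result is a function $z\in C_c^\infty(\mathbb R^d)$ as in Lemma A.3(iii), with $|D^\alpha z(y_0)|>\Lambda_\alpha(A)-\eta$ at some $y_0\in C_F$.

Intersect $E_n$ with the event of Lemma A.2 and the event on which (c) holds for $S_K+\mathbb Rz$. The intersection has probability tending to one. In the frames given by Lemma A.2, we have $\Omega=C_F$, and $x_n+hy_0\in A$ for large $n$.

By Lemma A.3(iii), every subsequential limit of $u_n$ equals $z$, whatever the samples in this intersection and the admissible minimizers. Hence

$$
\liminf\ h^{|\alpha|-k}\sup_A|D^\alpha(\hat\theta-\theta^\circ)|\ \ge\ |D^\alpha z(y_0)|\ >\ \Lambda_\alpha(A)-\eta ,
$$

uniformly on the intersection. Since $\eta$ is arbitrary, (4) follows. □

**Proof of Corollary 1.** Only $F=\mathbb X$ contributes to (3). Let $u$ satisfy $|\nabla u+a|\le B$ and $u(0)=M>0$. Then

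$$
|u(y)|\ge(M-B|y|-a\cdot y)_+ ,
$$

and the right side itself satisfies the constraint.

The set $\{B|y|+a\cdot y\le1\}$ is an ellipsoid of volume $V_dB(B^2-|a|^2)^{-(d+1)/2}$. The smallest possible value of $\|u\|^2_{L^2}$ is therefore

$$
\frac{2M^{d+2}}{(d+1)(d+2)}\cdot\frac{V_dB}{(B^2-|a|^2)^{(d+1)/2}} .
$$

Negative values of $u(0)$ give the same result with $-a$ in place of $a$. Set this expression equal to $2d\,v(x)/(d+2)$ and solve for $M$. □

**Proof of Corollary 2.** Write $\omega^B$ to show the dependence of (2) on $B$. The map $u\mapsto Bu$ and the scaling property give $\omega^B(0)=B^{1-2\gamma}\omega^1(0)$. For $|a|_*\le L$, the triangle inequality gives

$$
\omega^{B-L}(0)\le\omega^B(a)\le\omega^{B+L}(0).\qquad\square
$$

**Proof of Corollary 3.** Only $F=\mathbb X$ contributes. By translation invariance, it suffices to maximize $|D^\alpha u(0)|$ in (2).

(i) Given $u$ as in (2), put $\tilde u(y)=\frac12[u(y)+(-1)^{|\alpha|}u(-y)]$. Then $D^\alpha\tilde u(0)=D^\alpha u(0)$ and $\|\tilde u\|_{L^2}\le1$. Since $k-|\alpha|$ is odd,

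$$
D^k\tilde u(y)=\tfrac12\big[(D^ku(y)+a)-(D^ku(-y)+a)\big],
$$

which has norm at most $B$. Thus $\omega(a)\le\omega(0)$.

(ii) By scaling we may take $B=1$. By symmetrization, the extremal for $a=0$ is a dilation of the even function $u$ that minimizes $\int_0^\infty u^2$ subject to $u(0)=1$, $u'(0)=0$ and $|u''|\le1$.

This is Fuller's problem. Its solution switches between $u''=\mp1$ on the curve $u=-c\,u'|u'|$, where $c^2=(\sqrt{33}-1)/24$ (Zelikin and Borisov, 1994). Put

$$
y_1=(c+\tfrac12)^{-1/2}\approx1.0289,\qquad \mu^2=y_1^2-1\approx0.0586 .
$$

Then $u=1-y^2/2$ on $[0,y_1]$ and $u=(2y_1-y)^2/2-\mu^2$ on $[y_1,2y_1]$. Thereafter $u(2y_1+\mu y)=-\mu^2u(y)$. So $u$ vanishes beyond $y_2=2y_1/(1-\mu)\approx2.7152$, and $|u|\le\mu^2$ on $[2y_1,y_2]$. It follows that

$$
\int_0^\infty y^2u\,dy\ \ge\ \Big(\frac{y_1^3}3+\frac{y_1^5}6-\frac{7\mu^2y_1^3}3\Big)-\frac{\mu^2(y_2^3-8y_1^3)}3\ >\ 0.40-0.23\ >\ 0 .
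$$

Let $\phi\in C_c^\infty(\mathbb R)$ equal $y^2/2$ on $[-y_2,y_2]$, and put $u_a=u-a\phi$. For small $a>0$ we have $|u_a''+a|\le1$ and $u_a(0)=1$, while

$$
\|u_a\|_{L^2}^2=\|u\|_{L^2}^2-a\int_{\mathbb R} y^2u\,dy+O(a^2)<\|u\|^2_{L^2}.
$$

Hence $\omega(a)>\omega(0)$. Since $\omega(-a)=\omega(a)$, the claim follows. □
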